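# How Many Representative States Does Kernel-Based Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based reinforcement learning (RL) can be made fast by summarizing its sample in $k$ representative states. We determine how large $k$ must be in the worst case. Our setting is a Gaussian kernel of width $\sigma\le1$, bounded rewards, a fixed discount factor, and a Euclidean state space of diameter at most one and covering dimension $D$, with any number of variables. Up to logarithmic factors,

$$\sigma^{-2D}\max\{1,\sigma^2/\varepsilon\}^{2D/(D+4)}$$

soft representative states are necessary and sufficient for max-norm error $\varepsilon<1/4$. The upper bound is attained by a contraction operator built on a cover tree. The lower bound applies to every deterministic method that reads the rewards through $k$ linear statistics. The optimal error therefore falls abruptly from a constant to $\sigma^2$ near $k=\sigma^{-2D}$, and then decays as $k^{-1/2-2/D}$. In comparison, mapping each sample to one representative state cannot beat the rate $k^{-1/D}$, up to a logarithm, and in general metric spaces no method of our class can.

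## Introduction

Sequential decision problems with continuous states are usually modeled as Markov decision processes (MDPs) (Puterman 1994). When only sampled transitions are available, kernel-based RL (Ormoneit and Sen 2002) gives a stable solution, but one backup costs time quadratic in the sample size. Kveton and Theocharous (2012) avoid this cost by mapping the sample to $k$ nodes of a cover tree. Their error bound is proportional to the radius of the cover, which is about $k^{-1/D}$ in a space of covering dimension $D$. This rate does not depend on the number of state variables, but it is slow unless $D$ is very small.

In this paper, we ask how far the rate can be improved. We allow *soft* representative states, which may share a sample. For a Euclidean state space and a fixed discount factor, we show that the worst-case number of states needed for error $\varepsilon<1/4$ is

$$k^*(\sigma,\varepsilon)=\sigma^{-2D}\max\{1,\sigma^2/\varepsilon\}^{2D/(D+4)},\tag{1}$$

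up to logarithmic factors (Propositions 1, 2 and 4). The lower bound holds for all deterministic methods that read the rewards through $k$ linear statistics, even if they know the transitions and have unlimited time.

Equation 1 has three consequences. First, even constant accuracy requires as many states as a cover of radius $\sigma^2$, which is far finer than the kernel width. Second, once this price is paid, accuracy $\sigma^2$ costs only logarithmic factors more. Third, the exponent of $1/\varepsilon$ is below 2 in every dimension.

The table gives the optimal worst-case error in terms of $\kappa=k\sigma^{2D}$. It omits logarithmic factors, and applies once $\kappa$ exceeds a polylogarithmic function of $1/\sigma$.

| State space | Methods | Error |
|---|---|---|
| Any metric | $k$ linear statistics | $\kappa^{-1/D}$ |
| Euclidean | One representative state per sample | $\kappa^{-1/D}$ |
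| Euclidean | $k$ linear statistics | $\sigma^2\kappa^{-1/2-2/D}$ |

Our analysis rests on three assumptions. First, the state space $\mathbf X$ has a metric $d$ and diameter at most 1. We call it *Euclidean* if it is a subset of a real Hilbert space. Second, it has *dimension* $D>0$, by which we mean that for every $\delta\in(0,1]$, some set of at most $4\delta^{-D}$ states covers it within $\delta$. Replacing 4 by a larger number changes only constants. Finally, rewards lie in $[-1,1]$ and $\sigma\in(0,1]$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$.

## Markov decision processes

We observe an MDP with a finite action set $\mathcal A$ and discount factor $\gamma\in[0,1)$ through a sample $\{(x_t,a_t,r_t,x'_t)\}_{t=1}^n$. The set $\tau^a=\{t:a_t=a\}$ is assumed to be nonempty for every action. Let

$$K(x,y)=\exp\left[-\frac{d^2(x,y)}{2\sigma^2}\right],\qquad \lambda^a_t(x)=\frac{K(x,x_t)}{\sum_{t'\in\tau^a}K(x,x_{t'})}.$$

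Kernel-based RL computes the fixed point $V_\lambda$ of the operator

$$\mathcal TV(x)=\max_a\sum_{t\in\tau^a}\lambda^a_t(x)\,[r_t+\gamma V(x'_t)].\tag{2}$$

A *problem* consists of $\mathbf X$, $\sigma$, $\gamma$, and the triples $(x_t,a_t,x_t')$. A *method of size $k$* is a deterministic procedure that sees the problem, evaluates $k$ linear functionals of the rewards for each action, and outputs a function on $\mathbf X$. It may choose the functionals adaptively. Its *error* is the largest max-norm distance between its output and $V_\lambda$ over all $r\in[-1,1]^n$.

## Related work

Kveton and Theocharous (2012) average the rewards around each representative state, with or without smoothing. Barreto, Precup, and Pineau (2016) approximate the transition matrix by a product of two stochastic matrices, and bound the value error by the quality of the factorization. Both methods have size $k$ when their states are chosen without looking at the rewards. Our soft states are a stochastic factorization in this sense. What is new is the choice of the factors and the proof that their number is nearly optimal.

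The weights $\lambda^a_t$ also appear in softmax attention. The closest result there is by Sui, Zhang, and Tang (2026). In our notation, they approximate the weights of points in $\mathbb R^m$ within $\varepsilon$ by a matrix of rank $C_m(1+\sigma^{-2}\varepsilon^{-2})^{m/2}$, and show that the exponent of $\sigma$ is sharp for fixed $\varepsilon$. Their parameter is a linear dimension, which can be arbitrarily larger than $D$. We show that it cannot be replaced by $D$, because the exponent of $\sigma$ doubles. Our bounds also match in $\sigma$ and $\varepsilon$ jointly.

Without an assumption of low dimension, positive random features (Choromanski et al. 2021), coresets (Liberty, Andoni, and Kleiner 2026), and streaming summaries (Chen et al. 2026) have sizes exponential in $\sigma^{-2}$. Like Chen et al., we represent a part of the kernel exactly and compress the remainder. They split the kernel by polynomial degree, while we split it by the levels of a tree.

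Covering numbers are known to control signed approximations of $K$. Projecting on a cover gives additive error $O(\sigma^{-2}k^{-2/D})$ (see Takhanov 2026), and estimates of Gelfand numbers (Carl, Kyrezi, and Pajor 1999) supply another factor of $k^{-1/2}$. So the exponent $1/2+2/D$ has a classical counterpart. However, signed weights need not give a contraction, and normalization can magnify an additive error by $\exp[1/(2\sigma^2)]$. We need nonnegative factors and a relative error. To our knowledge, neither Equation 1 nor the drop at $k\approx\sigma^{-2D}$ was known, even for signed approximations.

## Kernel-based RL on soft representative states

A function of the form $f(x)g(y)$ is called a *product*. It is a *nonnegative product* if $f,g\ge0$. We approximate $K$ by a sum of nonnegative products

$$\tilde K(x,y)=\sum_{z=1}^kf_z(x)g_z(y),\tag{3}$$

and refer to each index $z$ as a *soft representative state*.

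### Algorithm

Given Equation 3, we compute $n^a_z=\sum_{t\in\tau^a}g_z(x_t)$, omit the pairs $(z,a)$ where it is zero, and build the model

$$\psi^a_{zt}=\frac{g_z(x_t)}{n^a_z},\qquad \hat r^a_z=\sum_{t\in\tau^a}\psi^a_{zt}r_t,\qquad \hat\lambda^a_z(x)=\frac{f_z(x)n^a_z}{\sum_{z'}f_{z'}(x)n^a_{z'}}.$$

The output is the fixed point $\tilde V$ of

$$\tilde{\mathcal T}V(x)=\max_a\sum_z\hat\lambda^a_z(x)\Big[\hat r^a_z+\gamma\sum_{t\in\tau^a}\psi^a_{zt}V(x'_t)\Big].\tag{4}$$

The $k|\mathcal A|$ bracketed terms are the only unknowns. The rewards enter only through $\hat r^a_z$, so the method has size $k$.

### Theoretical analysis

We begin with a standard perturbation argument, which reduces the problem to approximating the kernel.

**Proposition 1.** *If $|\ln(\tilde K/K)|\le\eta$ on $\mathbf X\times\mathbf X$, then $\tilde{\mathcal T}$ is a $\gamma$-contraction and $\|\tilde V-V_\lambda\|_\infty\le4\eta/(1-\gamma)^2$.*

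**Proof:** Equation 4 is Equation 2 with $\tilde K$ in place of $K$. The resulting weights $\tilde\lambda^a_t(x)$ are nonnegative and sum to one, so the operator is a $\gamma$-contraction. They also satisfy $\tilde\lambda^a_t\ge e^{-2\eta}\lambda^a_t$. Hence

$$\sum_t|\tilde\lambda^a_t-\lambda^a_t|=2\sum_t(\lambda^a_t-\tilde\lambda^a_t)_+\le4\eta.$$

Since $|r_t+\gamma V_\lambda(x'_t)|\le1/(1-\gamma)$, we get $\|\tilde{\mathcal T}V_\lambda-V_\lambda\|_\infty\le4\eta/(1-\gamma)$. The distance to the fixed point is at most $1/(1-\gamma)$ times this residual. ■

For instance, let $\xi$ map states to a cover of radius $\delta$. Then $K(x,\xi(y))$ has the form of Equation 3 with $\eta=\delta/\sigma^2$, in any metric. This gives the upper bounds in the first two rows of the table.

### Cover tree factorization

In a Euclidean space, we can do better by using all levels of a cover tree (Beygelzimer, Kakade, and Langford 2006) at once. We pair level $i$ for $x$ with level $q-i$ for $y$, a pattern borrowed from butterfly algorithms (Candès, Demanet, and Ying 2009). Each choice of $i$ divides $\mathbf X\times\mathbf X$ into $O(2^{qD})$ blocks. We then expand the kernel and assign each term to the first choice of $i$ that factors it on every block. The terms that remain unassigned are so small that we can afford to sample them.

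**Proposition 2.** *Let $\mathbf X$ be Euclidean of dimension $D$, and let $\eta\in(0,1]$. Then $|\ln(\tilde K/K)|\le\eta$ for some sum $\tilde K$ of $k$ nonnegative products, where*

$$k=O\Big(k^*(\sigma,\eta)\,\log^{2D}\frac2\sigma\,\log^6\frac2{\sigma\eta}\Big).$$

**Proof:** Let $\ell=\log_2(2/(\sigma\eta))$. Moving both arguments of $K$ to a cover $\mathbf X_0$ of radius $\sigma^2\eta/4$ changes $\ln K$ by at most $\eta/2$, and we can take $\ln|\mathbf X_0|=O(\ell)$. Place the origin at some state. The kernel equals $\exp[\langle x,y\rangle/\sigma^2]$ times a positive product. So it suffices to approximate this exponential on the finite set $\mathbf X_0\times\mathbf X_0$, with logarithmic error $\eta/2$.

For a function $F$ on this set, let $\|F\|_\nu$ be the minimum of $\sum_s\|F_s\|_\infty$ over all decompositions $F=\sum_sF_s$ into products. This norm dominates the max-norm and is submultiplicative under pointwise multiplication. Therefore, $\|e^F-1\|_\nu\le e^{\|F\|_\nu}-1$. The dual form of Grothendieck's inequality, whose constant is below 2 (Krivine 1979), states that

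$$\big\|\langle u(x),v(y)\rangle\big\|_\nu\le2\max_x\|u(x)\|\,\max_y\|v(y)\|$$

for any maps $u$ and $v$ into a Hilbert space. The rest of the proof has five steps.

*Step 1: The tree.* Let $p$ be the smallest nonnegative integer such that $2^p\ge16(p+1)^2\sigma^{-2}$. Then $p\ge2$, $p=O(\log(2/\sigma))$, and $2^p=O(\sigma^{-2}\log^2(2/\sigma))$. Let $q=p+h$, where the integer $h\ge0$ is chosen in Step 5.

For $0\le l\le q$, let $\mathcal Z_l$ cover $\mathbf X$ within $2^{-l}$ using at most $4\cdot2^{lD}$ states, with $\mathcal Z_0=\{0\}$. Set $\pi_{q+1}(x)=x$, and let $\pi_l(x)$ be the state in $\mathcal Z_l$ closest to $\pi_{l+1}(x)$, with a fixed rule for ties. The increments $u_l=\pi_{l+1}-\pi_l$ satisfy $\|u_l(x)\|\le2^{-l}$ and sum to $x$. The ancestor $\pi_i(x)$ determines $u_0(x),\dots,u_{i-1}(x)$.

For $0\le j,l\le q$, define $H_{jl}(x,y)=\langle u_l(x),u_{q-j}(y)\rangle/\sigma^2$. These functions sum to $\langle x,y\rangle/\sigma^2$, and

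$$\|H_{jl}\|_\nu\le2\sigma^{-2}2^{j-l-q}.\tag{5}$$

Thus $\exp[\langle x,y\rangle/\sigma^2]=SUP_0$, where

$$S=\exp\sum_{j-l>h}H_{jl},\qquad U=\exp\sum_{0<j-l\le h}H_{jl},\qquad P_i=\exp\sum_{i\le j\le l}H_{jl},$$

and $P_{q+1}=1$. A pair with $j-l=h-s$ satisfies $l+(q-j)=p+s$, so there are at most $p+s+1$ such pairs. By Equation 5,

$$\sum_{j-l\le h}\|H_{jl}\|_\nu\le2\sigma^{-2}2^{-p}\sum_{s\ge0}(p+s+1)2^{-s}=4(p+2)\sigma^{-2}2^{-p}\le\frac18.$$

It follows that

$$\|U\|_\nu\le e^{1/8},\qquad e^{-1/8}\le UP_i\le e^{1/8}\quad\text{for all }i.\tag{6}$$

*Step 2: Expansion by the first gap.* Identify each pair $j\le l$ with the interval $I=\{j,\dots,l\}$, and let $E_I=e^{H_{jl}}-1$. Then $P_0=\prod_I(1+E_I)$ is the sum of $\prod_{I\in\mathcal I}E_I$ over all families $\mathcal I$ of intervals. Let $C_i$ be the same sum restricted to the families whose union is exactly $\{0,\dots,i-1\}$. In particular, $C_0=1$.

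Group the families by the first index $i\in\{0,\dots,q\}$ that they leave uncovered. Such a family consists of a family counted by $C_i$ and an arbitrary family to the right of $i$. The families that cover every index are counted by $C_{q+1}$. Therefore,

$$UP_0=UP_1+\sum_{i=1}^qUC_iP_{i+1}+R,\qquad R=UC_{q+1}.\tag{7}$$

Let $\omega=2(q+1)^2\sigma^{-2}2^{-q}$. Because $(q+1)^22^{-q}$ decreases for $q\ge2$, the choice of $p$ gives $\omega\le1/8$. By Equation 5,

$$\|E_I\|_\nu\le2\|H_{jl}\|_\nu\le8\sigma^{-2}2^{-q-|I|},$$

and so $\sum_I2^{|I|}\|E_I\|_\nu\le4\omega$. For $i\ge1$, every family counted by $C_i$ is nonempty and has total length at least $i$. Hence

$$\|C_i\|_\nu\le2^{-i}\Big[\prod_I\big(1+2^{|I|}\|E_I\|_\nu\big)-1\Big]\le2^{-i}(e^{4\omega}-1)\le5.2\,\omega2^{-i}.$$

Set $c_i=6\omega2^{-i}$. With Equation 6, we obtain

$$|UC_iP_{i+1}|\le c_i\ \ (1\le i\le q),\qquad\|R\|_\nu\le c_{q+1},\qquad\sum_{i=1}^{q+1}c_i\le\frac34\le UP_1.\tag{8}$$

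*Step 3: Sampling the remainder.* We use Maurey's sampling argument (Pisier 1981). By Equation 8, $R$ is the mean of a random product that is bounded by $c_{q+1}$. Let $\tilde R$ be the average of $m=\lceil2^{hD}\rceil$ independent copies. By Hoeffding's inequality and a union bound, some outcome satisfies

$$\|\tilde R-R\|_\infty\le c_{q+1}\sqrt{2\ln(4|\mathbf X_0|^2)/m}.\tag{9}$$

We fix this outcome, substitute $\tilde R$ for $R$ in Equation 7, and multiply by $S$. The resulting approximation can be written as

$$S\Big(UP_1-\sum_{i=1}^{q+1}c_i\Big)+\sum_{i=1}^qS\,(c_i+UC_iP_{i+1})+S\,(c_{q+1}+\tilde R).\tag{10}$$

*Step 4: Counting nonnegative products.* A product $fg$ that is bounded by $c$ on a rectangle can be scaled so that $|f|\le1$ and $|g|\le c$ there. Then

$$c+fg=\tfrac12(1+f)(c+g)+\tfrac12(1-f)(c-g)\tag{11}$$

is a sum of two nonnegative products. We now treat the three parts of Equation 10.

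The first part is nonnegative by Equation 8. It involves only those $H_{jl}$ with $j\ge1$, so it depends on $y$ only through $\pi_q(y)$. Splitting it by the value of $\pi_q(y)$ gives $|\mathcal Z_q|$ nonnegative products.

For the $i$-th term of the second part, divide the domain into blocks on which $\pi_i(x)$ and $\pi_{q-i}(y)$ are constant. The blocks are rectangles and there are at most $16\cdot2^{qD}$ of them. On a block, $H_{jl}$ depends only on $y$ if $l<i$, and only on $x$ if $j>i$. Every pair with $j>l$ meets one of these conditions, so $S$ and $U$ are positive products on the block. Moreover, $C_i$ depends only on $y$ and $P_{i+1}$ only on $x$. By Equations 8 and 11, each block contributes two nonnegative products, which we extend by zero.

In the third part, $c_{q+1}+\tilde R$ is a sum of $2m$ nonnegative products by Equation 11. The function $S$ involves only $j>h$, so it depends on $y$ only through $\pi_p(y)$. This part therefore needs $2m|\mathcal Z_p|=O(2^{qD})$ nonnegative products. In total, $k=O(q2^{qD})$.

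*Step 5: Choosing the depth.* Since $q+1\le(p+1)(h+1)$, the choice of $p$ gives

$$c_{q+1}=6(q+1)^2\sigma^{-2}4^{-q}\le\sigma^2(h+1)^24^{-h}.$$

By Equations 6 and 9, the relative error of Equation 10 is

$$\frac{|\tilde R-R|}{UP_0}\le C\sigma^2(h+1)^2\,2^{-h(2+D/2)}\sqrt\ell,$$

where $C$ depends only on $D$. Choose the smallest $h\ge0$ that makes the right-hand side at most $\eta/4$. The logarithmic error is then at most $\eta/2$.

By minimality, $h=O(\ell)$ and $2^{h(2+D/2)}=O(\ell^{5/2}\max\{1,\sigma^2/\eta\})$. Raising this to the power $2D/(D+4)<2$ yields

$$2^{hD}=O\big(\ell^5\max\{1,\sigma^2/\eta\}^{2D/(D+4)}\big).$$

The claim follows from $k=O(q\,2^{pD}2^{hD})$ and $q=O(\ell)$. ■

Propositions 1 and 2, with $\eta=\varepsilon(1-\gamma)^2/4$, prove the upper bound in Equation 1.

### Practical issues

The factors $f_z$ and $g_z$ depend only on $\mathbf X$, $\sigma$, and $\eta$, so one factorization serves all samples. We do not analyze the time needed to construct it. Given the values of the factors, a backup takes $O(nk|\mathcal A|)$ time. Merging next states that map to the same point of $\mathbf X_0$ makes this cost independent of $n$.

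A fixed policy is evaluated by a linear system with $k|\mathcal A|$ unknowns. The maximum over actions is still taken at the next states, as in Barreto, Pineau, and Precup (2014). So our model is not a $k$-state MDP with the original action set.

## Lower bounds

We prove three lower bounds. The first shows that Equation 1 cannot be improved. The other two show that its rate needs both soft states and Euclidean distances.

All our problems have one action. Let $\Lambda r(x)=\sum_t\lambda_t(x)r_t$. Then $V_\lambda$ is linear in $r$, and Equation 2 gives $\|\Lambda r\|_\infty\le(1+\gamma)\|V_\lambda\|_\infty$.

Run a method of size $k$ on zero rewards, and let $W$ be the common null space of its functionals. This space has codimension at most $k$. The method returns the same output for all rewards in $W$, while $r$ and $-r$ have opposite value functions. Therefore,

$$\text{error}\ge\tfrac12\|\Lambda r\|_\infty\qquad\text{for all }r\in W\cap[-1,1]^n.\tag{12}$$

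### Rigid sign matrices

We need a block-diagonal matrix that stays large on every such space $W$. For a single block, rigidity statements of this kind are known (see Malykhin 2024). We need a version in which the number of blocks may be much larger than their size.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. Let $M\ge1$, $N\ge4$, $n=MN$, and $\zeta=1/(100\ln(100M))$. Then there is a block-diagonal matrix $B$, with $M$ blocks in $\{\pm1\}^{N\times N}$, such that every subspace of $\mathbb R^n$ of codimension at most $c_0n$ contains some $r\in[-1,1]^n$ with $\|Br\|_\infty\ge\zeta N$.*

**Proof:** First, we build a large family of candidates. A random $N\times N$ sign matrix has spectral norm at most $C\sqrt N$ with probability at least $1/2$, for an absolute constant $C$ (Vershynin 2018, Theorem 4.4.5). So at least a $2^{-M}$ fraction of the block-diagonal sign matrices obey this bound. These matrices have $nN$ signs each. By Hoeffding's inequality, a Hamming ball of radius $nN/4$ contains at most an $e^{-nN/8}$ fraction of all sign choices. Greedy packing gives at least $2^{-M}e^{nN/8}\ge e^{nN/16}$ candidates, any two of which satisfy

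$$\|B-B'\|_F^2\ge nN,\qquad\|B-B'\|_2\le2C\sqrt N.$$

Let $c_0=1/(32C^2)$. By the Eckart–Young theorem, the squared Frobenius distance from $B-B'$ to any matrix of rank at most $2c_0n$ is at least

$$nN-2c_0n\cdot4C^2N=\tfrac34nN.\tag{13}$$

Second, suppose that every candidate $B$ fails on some subspace $W$. By the Hahn–Banach theorem, each row of $B$ is a vector in $W^\perp$ plus a vector of $\ell_1$ norm at most $\zeta N$. Round the entries of the latter toward zero. This gives $B=J+G+F$, where $J$ has rank at most $c_0n$, $G$ is an integer matrix, and the entries of $F$ lie in $(-1,1)$. The absolute entries of $G$ sum to at most $\zeta nN$, and so do those of $F$. In particular, $\|F\|_F^2\le\zeta nN$.

Finally, we count the possible matrices $G$. With $z=1/(100M)$, their number is at most

$$z^{-\zeta nN}\Big(\sum_{g\in\mathbb Z}z^{|g|}\Big)^{n^2}\le z^{-\zeta nN}e^{3zn^2}=e^{0.04nN}<e^{nN/16}.$$

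So two distinct candidates share the same $G$. Their difference is within squared distance $\|F-F'\|_F^2\le4\zeta nN$ of $J-J'$. This contradicts Equation 13. ■

### Digit reversal problem

Our Euclidean example consists of two finite Cantor sets. The coarsest digit of one is aligned with a fine digit of the other, and so on in reverse order. As a result, all aligned digits contribute equally to the inner product.

Let $\rho=2^{-1/D}$ and $\alpha=\frac12\sqrt{1-\rho^2}$. Fix integers $b,b'\ge0$, and set $M=2^b$ and $N=2^{b'}$. For a sign vector $w$ of any length and a sign vector $v$ of length $b$, define

$$\Gamma(w)=(w_1,\rho w_2,\rho^2w_3,\dots),\qquad\Gamma'(v)=(\rho^{b-1}v_1,\dots,\rho v_{b-1},v_b).$$

For $w,v\in\{\pm1\}^b$ and $i,j\in\{\pm1\}^{b'}$, the states are

$$\begin{aligned}x_{wi}&=\alpha\big(\Gamma(w),\ \rho^b\Gamma(i),\ 0,\ \rho^{b+b'}s_{wi}/\sqrt N\big),\\ y_{vj}&=\alpha\big(\Gamma'(v),\ 0,\ \rho^b\Gamma(j),\ \rho^{b+b'}e_j\big).\end{aligned}$$

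Here $e_j$ is a standard basis vector of $\mathbb R^N$, and the vectors $s_{wi}\in\{\pm1\}^N$ are chosen later. The sample has one transition from each $y_{vj}$ to $x_{vj}$.

We check that this space has dimension $D$. All states have the same norm, which is at most $\alpha/\sqrt{1-\rho^2}=1/2$. By the same geometric sum, two states of the same kind that agree in their $l$ most heavily weighted digits are within $\rho^l$ of each other. The smallest $l\ge0$ with $\rho^l\le\delta$ satisfies $2^l\le2\delta^{-D}$. So $4\delta^{-D}$ states cover the space within $\delta$.

The inner products are $\langle x_{wi},y_{vj}\rangle/\sigma^2=\beta\langle w,v\rangle+\mu s_{wi}(j)$, where

$$\beta=\alpha^2\rho^{b-1}/\sigma^2,\qquad\mu=\alpha^2\rho^{2b}N^{-1/2-2/D}/\sigma^2.$$

Hence the weight of the sample $(v,j)$ at the state $x_{wi}$ is

$$T_{wv}\,\frac{1+s_{wi}(j)\tanh\mu}{Z_{wi}},\qquad T_{wv}=\prod_{l=1}^b\frac{1+w_lv_l\tanh\beta}{2},\tag{14}$$

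where $Z_{wi}=\sum_j(1+s_{wi}(j)\tanh\mu)\le2N$. The matrix $T$ is stochastic.

**Proposition 4.** *Let $\gamma\in[0,1)$, $\varepsilon\in(0,1/4)$, and $L=\log_2(4/\sigma)$. Suppose that every one-action problem with these $\sigma$ and $\gamma$, on a finite Euclidean space of dimension $D$, has a method of size $k$ with error at most $\varepsilon$. Then*

$$k=\Omega\Big(\frac{k^*(\sigma,\varepsilon)}{L^2\log^DL}\Big).$$

**Proof:** Let $b\ge0$ be the largest integer such that $e^{2\beta}\ge2000\,b(b+1)$. Either $b=0$ or $\beta\ge1$, and in both cases $\rho^b\ge\rho\sigma^2$. In particular, $b=O(L)$. The inequality fails at $b+1$, so $\rho^b=O(\sigma^2\log L)$. With $\zeta$ as in Proposition 3, we get

$$M=\rho^{-bD}=\Omega\big((\sigma^2\log L)^{-D}\big),\qquad\zeta\ge\frac1{500(b+1)}=\Omega(1/L).\tag{15}$$

The choice of $b$ also makes $T$ close to the identity:

$$1-T_{ww}\le b\,\frac{1-\tanh\beta}2\le be^{-2\beta}\le\frac\zeta4.$$

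First, we show that $k\ge M$. Take $N=1$, so that the weights in Equation 14 are $T_{wv}$. If $k<M$, then $W$ contains a vector $r$ with $\|r\|_\infty=|r_w|=1$ for some $w$. For this vector, $|(Tr)_w|\ge2T_{ww}-1\ge1/2$. By Equation 12, the error is at least $1/4$, a contradiction.

Second, let $N$ be the smallest power of two such that $N\ge4$ and $c_0MN\ge2k$. Since $k\ge M$, we have $k=\Omega(MN)$. Let $s_{wi}$ be row $i$ of block $w$ of the matrix in Proposition 3, and split the reward vector into blocks $r_v\in\mathbb R^N$.

The vectors in $W$ whose blocks all sum to zero form a subspace of codimension at most $k+M\le c_0MN$. So one of them lies in $[-1,1]^n$ and satisfies $|\langle s_{wi},r_w\rangle|\ge\zeta N$ for some $w$ and $i$. By Equation 14,

$$|\Lambda r(x_{wi})|=\frac{\tanh\mu}{Z_{wi}}\Big|\sum_vT_{wv}\langle s_{wi},r_v\rangle\Big|\ge\frac{\tanh\mu}{2N}\big[\zeta N-2(1-T_{ww})N\big]\ge\frac{\zeta\tanh\mu}4.$$

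Because $\rho^b\ge\rho\sigma^2$, we have $\tanh\mu=\Omega(\sigma^2N^{-1/2-2/D})$. Equation 12 then forces $N=\Omega\big((\zeta\sigma^2/\varepsilon)^{2D/(D+4)}\big)$.

Together, the two steps give

$$k=\Omega\big(M\zeta^2\max\{1,\sigma^2/\varepsilon\}^{2D/(D+4)}\big),$$

and Equation 15 completes the proof. ■

### Quantization and general metrics

We say that a method *quantizes* if its functionals are sums or averages of rewards over the cells of a partition of the sample. The unsmoothed method of Kveton and Theocharous (2012) quantizes, whether its states come from a cover tree, $k$-means, or any other rule that ignores the rewards.

**Proposition 5.** *Let $k\ge1$, $\gamma\in[0,1)$, and $\theta=\min\{1,\sigma^{-2}k^{-1/D}\}$.*

*(a) On some Euclidean problem of dimension $D$, every quantizing method of size $k$ has error $\Omega(\theta/\log(2k))$.*

*(b) On some problem in a metric space of dimension $D$, every method of size $k$ has error $\Omega(\theta)$.*

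**Proof:** For the first claim, take the digit reversal problem with $N=1$ and $b=\lceil\log_2(2k)\rceil$. Then $\tanh\beta=\Omega(\theta)$. The samples are indexed by $v\in\{\pm1\}^b$. Let $\bar v$ be the mean index in the cell of $v$. Distinct indices are at least 2 apart, so each nonempty cell $Q$ satisfies

$$\sum_{v\in Q}\|v-\bar v\|^2=\frac1{2|Q|}\sum_{v,v'\in Q}\|v-v'\|^2\ge2(|Q|-1).$$

For uniform $v$, it follows that $\mathbb E\|v-\bar v\|^2\ge2(1-k/2^b)\ge1$. So some coordinate $l$ has $\mathbb E(v_l-\bar v_l)^2\ge1/b$.

The rewards $r_v=(v_l-\bar v_l)/2$ lie in $[-1,1]$, sum to zero in every cell, and satisfy $\mathbb E[v_lr_v]\ge1/(2b)$. Since $\sum_ww_lT_{wv}=v_l\tanh\beta$,

$$\|Tr\|_\infty\ge\mathbb E_w[w_l(Tr)_w]=\mathbb E_v[v_lr_v]\tanh\beta\ge\frac{\tanh\beta}{2b}.$$

Equation 12 proves the claim.

For the second claim, let $N=\max\{4,\lceil(k+1)/c_0\rceil\}$ and $\delta=N^{-1/D}$, and take $B$ from Proposition 3 with $M=1$. The states are $x_1,\dots,x_N$ and $y_1,\dots,y_N$, and the sample has one transition from each $y_j$ to $x_j$. Distinct states of the same kind are at distance $\delta$, and

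$$d(x_i,y_j)=\frac34-\frac\delta4B_{ij}.$$

The cross distances lie in $[1/2,1]$ and differ by at most $\delta/2$, so the triangle inequality holds. Two states cover the space at any radius of at least $\delta$, and $2N=2\delta^{-D}$ states cover it at any smaller radius. Thus the space has dimension $D$.

The weight of sample $j$ at $x_i$ is proportional to $1+B_{ij}\tanh\mu$, where now $\mu=3\delta/(16\sigma^2)$. Apply Proposition 3 to the vectors in $W$ that sum to zero. One of them satisfies $\|\Lambda r\|_\infty\ge\frac12\zeta\tanh\mu=\Omega(\theta)$, and Equation 12 applies again. ■

## Conclusions

For Euclidean state spaces and a fixed discount factor, we determined the worst-case number of soft representative states up to logarithmic factors, jointly in the kernel width and the accuracy. The rate $k^{-1/D}$ of Kveton and Theocharous (2012) is essentially the best possible for quantization and for general metrics. With Euclidean distances and soft states, a cover tree supports the rate $k^{-1/2-2/D}$, after an initial drop of the error to $\sigma^2$.

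Our results have three limitations. First, the dependence on the horizon is not settled, since our upper bound grows with $1/(1-\gamma)$ and our lower bounds do not. Second, the lower bounds do not cover nonlinear summaries of the rewards, or randomized methods that only need to succeed for one fixed reward vector. Finally, for small $\sigma$, the next states in our hard problems lie many kernel widths away from the sampled states. Fewer representative states may suffice when every next state has a sample nearby.

## References

Barreto, A.; Pineau, J.; and Precup, D. 2014. Policy iteration based on stochastic factorization. *Journal of Artificial Intelligence Research* 50:763–803.

Barreto, A.; Precup, D.; and Pineau, J. 2016. Practical kernel-based reinforcement learning. *Journal of Machine Learning Research* 17(67):1–70.

Beygelzimer, A.; Kakade, S.; and Langford, J. 2006. Cover trees for nearest neighbor. In *ICML*, 97–104.

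Candès, E.; Demanet, L.; and Ying, L. 2009. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Modeling and Simulation* 7(4):1727–1750.

Carl, B.; Kyrezi, I.; and Pajor, A. 1999. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society* 60(3):871–896.

Chen, J.; Feng, Y.; Indyk, P.; Kapralov, M.; Kochetkova, E.; and Prokhorov, B. 2026. Towards tight bounds for streaming attention. arXiv:2606.07205.

Choromanski, K., et al. 2021. Rethinking attention with Performers. In *ICLR*.

Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* 31(1):16–30.

Kveton, B., and Theocharous, G. 2012. Kernel-based reinforcement learning on representative states. In *AAAI*.

Liberty, E.; Andoni, A.; and Kleiner, E. 2026. Nearly optimal attention coresets. arXiv:2605.05602.

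Malykhin, Y. 2024. Widths and rigidity. *Sbornik: Mathematics* 215(4):543–571.

Ormoneit, D., and Sen, S. 2002. Kernel-based reinforcement learning. *Machine Learning* 49:161–178.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Puterman, M. 1994. *Markov Decision Processes*. Wiley.

Sui, Y.; Zhang, J.; and Tang, Y. 2026. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.

Takhanov, R. 2026. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
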